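# Bi-level Lottery Design with Private Benefits: Failure of the Classic Lottery and the Asymptotically Optimal Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players know each other's benefits from a public good, Morgan's lottery approaches the social optimum as its reward grows, and Kim and Zhu's perturbed lottery is designed to reach it with the least reward. We ask how large the reward should be when benefits are private. Each of $N$ players privately knows its weight on a common concave benefit function. The weights are independent and bounded, with variances bounded away from zero, and the expected total benefit is held fixed as $N$ grows. We prove that the classic lottery, which is cancelled when sales do not cover the reward, then finances a positive public good with exponentially small probability, for every reward and in every equilibrium. For the perturbed lottery we study equilibria that involve no fines and stay away from cancellation and from the pole of the sharing rule. Under a condition on the lowest weight, the asymptotically optimal reward is twice the reciprocal of the curvature of the benefit function at the ex ante optimum. With a suitable perturbation its efficiency loss is $O(N^{-2})$, against order $N^{-1}$ for the best fixed levy. We compute the coefficient of $N^{-2}$ and prove that no simultaneous fixed-reward lottery has a smaller one, whatever its sharing rule.

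## I. Introduction

A social planner of a multi-agent system often needs the agents to pay for something that benefits all of them. The right amount depends on their individual benefits, and each agent usually knows only its own. An incentive scheme must then collect information as well as money.

Fixed prize lotteries are a simple way to collect money. Morgan [1] shows that they outperform voluntary contributions and approach the social optimum as the reward grows. Later work treats several prizes [2] and lotteries that are cancelled when sales fall short [3]. Franke and Leininger [4], [5] obtain exact efficiency by biasing the odds. Kim and Zhu [6] subtract a perturbation from each investment. When the perturbations add up to the optimal public good, the players' first order conditions hold at the optimum for every reward, so their planner takes the least reward allowed by side constraints. These efficiency results assume complete information. In the fund-raising contests of [7], [8] there is private information, but it concerns the value of the prize or the players' wealth.

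Private benefits have been studied extensively for other mechanisms. The expected externality mechanism [9] is efficient and budget balanced, using type reports and transfers computed from the type distributions. Mailath and Postlewaite [10] show that voluntary provision fails in large populations if the lowest types value the good below its per capita cost. Referenda [11] and quadratic voting [12], [13], a descendant of the Groves–Ledyard mechanism [14], are simple rules that are asymptotically efficient in their respective models. The standard that we adopt, that a simple rule should converge as fast as any competitor, comes from the work of Satterthwaite and Williams on double auctions [15].

**Contributions.** We give the players of [1] and [6] independent private weights on a common benefit function, and we omit the side constraints of [6]. Under Assumptions II.1 and II.2 below, we prove the following.

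1. The classic lottery finances a positive amount with probability at most $e^{-\kappa N}$ for large $N$, uniformly over rewards and over mixed and asymmetric equilibria (Theorem II.1). Unlike [10], this holds even if every type would vote to finance the good in equal shares.
2. On compact subsets of an explicit set of designs and for large $N$, the perturbed lottery has exactly one *regular* equilibrium. This means that no fine is paid and total investment stays a fixed distance from cancellation and from the pole of the sharing rule (Theorem IV.1).
3. Let $h$ be the expected total benefit and $G_0$ the ex ante optimal public good. Under a condition on the lowest type (Assumption V.1), the reward
$$R^*=2/|h''(G_0)|$$
with an explicit perturbation has loss $O(N^{-2})$ at the regular equilibrium, and $O(N^{-3})$ for logarithmic benefits. Every other fixed reward in the design set loses at least order $N^{-1}$ (Theorem V.1).
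4. No simultaneous fixed-reward lottery improves the coefficient of $N^{-2}$, even if the planner may dictate the players' strategies (Theorem V.2).

The same $R^*$ removes the leading loss for a fixed population with small uncertainty, provided that no player is too large (Theorem IV.2).

**Paper organization.** Section II introduces private benefits and proves the failure of the classic lottery. Section III states the design problem for the perturbed lottery. Section IV analyzes its low-level equilibrium, and Section V solves the high-level problem asymptotically. Section VI revisits the demand response example of [6].

## II. Preliminaries

### A. Payoff model

A planner announces a reward $R>0$, and players $i\in\mathcal V=\{1,\dots,N\}$ simultaneously invest $s_i\ge0$. Let $\bar s=\sum_i s_i$. If $\bar s<R$, the lottery is cancelled and investments are returned. The public good is $G=(\bar s-R)_+$. Player $i$ has a private type $\theta_i$, and its payoff in the classic lottery is
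$$u_i=\begin{cases}\dfrac{s_i}{\bar s}R+\dfrac{\theta_i}{N}h(G)-s_i,&\bar s\ge R,\\[4pt] 0,&\text{otherwise.}\end{cases}\tag{1}$$
After a change of monetary unit, this is the model in which player $i$ obtains $\theta_i h(G/N)$ from per capita spending. Fix constants $0<a<1<b$.

**Assumption II.1.** The function $h\in C^4[0,\infty)$ satisfies $h(0)=0$, $h'>0$, $h''<0$, $\sup|h''|<\infty$, $\lim_{v\to\infty}h'(v)=0$, and $ah'(0)>1$.

**Assumption II.2.** The types are independent and lie in $[a,b]$. With $\mu_i=\mathbb E\theta_i$,
$$\frac1N\sum_i\mu_i=1,\qquad \frac1N\sum_i\operatorname{Var}\theta_i=\sigma^2,\qquad \operatorname{Var}\theta_i\ge\sigma_0^2>0\quad\text{for all }i.$$

The type distributions may depend on $i$ and $N$, while $h,a,b,\sigma,\sigma_0$ are fixed. We write $\hat\theta=\frac1N\sum_i\theta_i$ and $\Lambda=bh'(0)$.

### B. Low-level decision making - Bayesian Nash equilibrium

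A strategy profile, possibly mixed, is a family of independent pairs $(\theta_i,s_i)$ with $\mathbb Es_i<\infty$. Given the other players' strategies, an investment is *optimal* for a type if no other investment gives that type a larger expected payoff.

**Definition II.1.** A strategy profile is an *equilibrium* if, for every $i$, $s_i$ is almost surely optimal for $\theta_i$.

### C. High-level decision making - Social optimum

The aggregate payoff is $W(G)=\hat\theta h(G)-G$. It is maximized at $\phi(\hat\theta)$, where $\phi(t)=(h')^{-1}(1/t)$ is positive and $C^3$ on $[a,b]$. Put
$$G_0=\phi(1),\qquad A=-h''(G_0),\qquad B=\phi''(1)=\frac{h'''(G_0)-2A^2}{A^3}.$$
Then $\phi'(1)=1/A$. The variable $\zeta=\sqrt N(\hat\theta-1)$ has bounded moments of every order and converges in distribution to $\mathcal N(0,\sigma^2)$. Moreover,
$$\phi(\hat\theta)=G_0+\frac{\zeta}{A\sqrt N}+\frac{B\zeta^2}{2N}+O\!\left(\frac{|\zeta|^3}{N^{3/2}}\right).\tag{2}$$

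The planner minimizes the *efficiency loss* $\mathcal L=\mathbb E[W(\phi(\hat\theta))-W(G)]$. With $D=G-\phi(\hat\theta)$, Taylor's formula gives
$$\mathcal L=\tfrac12\mathbb E[JD^2],\qquad J=2\hat\theta\int_0^1(1-\tau)\,|h''(\phi(\hat\theta)+\tau D)|\,d\tau.\tag{3}$$
Here $J\to A$ in probability whenever $D\to0$ in probability. If $G$ is uniformly bounded, then $J$ lies between two positive constants.

A benchmark is the *fixed levy*, which imposes a constant $G$. The best constant is $G_0$, and (2) and (3) give its loss:
$$\mathcal L_{\rm levy}=\frac{\sigma^2}{2AN}(1+o(1)).\tag{4}$$

### D. Limitations

Under complete information a large reward makes the classic lottery nearly efficient [1, Theorem 2]. With private benefits and many players, it fails at every reward.

**Theorem II.1.** Suppose Assumptions II.1 and II.2 hold. There are $\kappa>0$ and $N_0$, depending only on $h,a,b,\sigma_0$, such that the following hold for all $N\ge N_0$, all $R>0$, and every equilibrium of (1).

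- **(P1)** $\mathbb P(G>0)\le e^{-\kappa N}$.
- **(P2)** $\mathbb EW(G)\le e^{-\kappa N}\,\mathbb EW(\phi(\hat\theta))$.

The proof shows that, when sales exceed the reward, they do so on average by only a bounded number of individual fluctuations. A sum of many independent fluctuations behaves this way only far in its tail.

We use the Kolmogorov–Rogozin inequality [16]. Let $\mathcal Q(X,r)=\sup_t\mathbb P(t\le X\le t+r)$. There is an absolute constant $C_0$ such that, for independent $X_1,\dots,X_k$ and $0<r_0\le r$,
$$\mathcal Q\Big(\sum_jX_j,r\Big)\le C_0\frac r{r_0}\Big(\sum_j\big(1-\mathcal Q(X_j,r_0)\big)\Big)^{-1/2}.\tag{5}$$
Anticoncentration is also used to study equilibria in [12].

*Proof.* Let $N>2\Lambda$ and assume $q=\mathbb P(G>0)>0$. Put
$$\ell=\min\{1,R/N\},\quad \gamma=\frac{\sigma_0^2}{4b},\quad C_2=b\sup|h''|+2,\quad \epsilon=\frac{\gamma}{8bC_2}<\frac14.$$
For a given player $i$, let $Z=\sum_{j\ne i}s_j-R$. Call an investment $s$ *live* if $\mathbb P(s+Z>0)>0$. By independence, almost surely on $\{G>0\}$ all investments are live.

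With $g=(s+Z)_+$, the expected payoff of type $\theta$, multiplied by $N$, is $\mathbb E[\theta h(g)-Nsg/(R+g)]$. By dominated convergence, its left and right derivatives in $s$ are $\mathbb E[m;\,s+Z>0]$ and $\mathbb E[m;\,s+Z\ge0]$, where
$$m(\theta,s,g)=\theta h'(g)-N\pi(s,g),\qquad \pi(s,g)=\frac g{R+g}+\frac{sR}{(R+g)^2}.$$

**Claim 1.** *If $s$ is live and optimal for $\theta$, then $Ns/R\le\theta\,\mathbb E[h'(g)\mid s+Z>0]\le\theta h'(0)$.*

We may assume $s>0$. The left derivative is nonnegative, so
$$N\,\mathbb E[\pi\mid s+Z>0]\le\theta\,\mathbb E[h'(g)\mid s+Z>0]\le\Lambda<N/2.$$
Put $p=s/R$ and $v=R/(R+g)\in(0,1]$. Then $\pi=1-v+pv^2$ is increasing in $p$, and $\pi-p=(1-v)(1-p(1+v))\ge0$ for $p\le1/2$. Hence $\pi\ge\min\{p,1/2\}$. The displayed inequality forces $p<1/2$ and gives the claim.

**Claim 2.** *The mean excess $\Gamma=\mathbb E[G\mid G>0]$ is at most $C_1\ell$, where $C_1\ge1$ depends only on $h$ and $b$.*

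Comparing the equilibrium investment with zero gives
$$\mathbb E\frac{s_iG}{R+G}\le\frac bN\,\mathbb E\big[h(G)-h((G-s_i)_+)\big]\le\frac1N\,\mathbb E\min\{bh(G),\,\Lambda s_i\mathbf 1_{G>0}\}.$$
Sum over $i$, use $\bar s=R+G$ on $\{G>0\}$, and divide by $q$. With Jensen's inequality, this yields $\Gamma\le bh(\Gamma)$ and $\Gamma\le\Lambda(R+\Gamma)/N$. The first inequality bounds $\Gamma$ by a constant because $h'\to0$. The second gives $\Gamma\le2\Lambda R/N$.

**Claim 3.** *Let $s\ge R/(4N)$ be live and optimal for $\theta$, and let $s'$ be optimal for a type $\theta'\ge\theta+\gamma$ of the same player. Then $s'-s\ge2\epsilon\ell$.*

Let $g'=(s'+Z)_+$. Adding the two optimality inequalities gives $\mathbb Eh(g')\ge\mathbb Eh(g)$. Since $s$ is live, $d=s'-s\ge0$. We have $0\le g'-g\le d$ and $\pi(s',g')\le\pi(s,g)+2d/R$. Therefore
$$m(\theta',s',g')\ge m(\theta,s,g)+\gamma h'(g)-C_2d/\ell.\tag{6}$$
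Integrate (6) over $E_1=\{s'+Z\ge0\}$, which contains $E_0=\{s+Z>0\}$. The left side has nonpositive integral by optimality of $s'$. The integral of $m(\theta,s,g)$ over $E_0$ is nonnegative by optimality of $s$. On $E_1\setminus E_0$ we have $g=0$, so $h'(g)$ is maximal and $m(\theta,s,g)=\theta h'(0)-Ns/R\ge0$ by Claim 1. Using Claim 1 again,
$$C_2d/\ell\ge\gamma\,\mathbb E[h'(g)\mid E_1]\ge\gamma\,\mathbb E[h'(g)\mid E_0]\ge\frac{\gamma}{4b}.$$
This proves the claim.

Put $\nu=\gamma/b$ and $\alpha=\min\{\nu/2,1/(8\Lambda)\}$.

**Claim 4.** *Either $q\le\max\{e^{-N/(8\Lambda^2)},e^{-\nu N/(32\Lambda)}\}$, or at least $N/(16\Lambda)$ players satisfy $\mathcal Q(s_i,\epsilon\ell)\le1-\alpha$.*

Let $\alpha_i=\mathbb P(s_i\ge R/(2N))$ and $\delta_i=\mathbb P(s_i\text{ is not live})$. On $\{G>0\}$ every investment is at most $\Lambda R/N$ by Claim 1, so at least $N/(2\Lambda)$ players invest at least $R/(2N)$. If $\sum_i\alpha_i\le N/(4\Lambda)$, Hoeffding's inequality gives $q\le e^{-N/(8\Lambda^2)}$. Otherwise at least $N/(8\Lambda)$ players have $\alpha_i\ge1/(8\Lambda)$.

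Also $q\le\prod_i(1-\delta_i)$. If at least $N/(16\Lambda)$ players have $\delta_i>\nu/2$, then $q\le e^{-\nu N/(32\Lambda)}$. In the remaining case, at least $N/(16\Lambda)$ players have both $\alpha_i\ge1/(8\Lambda)$ and $\delta_i\le\nu/2$. Fix one of them.

The positive and negative parts of $\theta_i-\mu_i$ are at most $b$, and each has mean at least $\sigma_0^2/(2b)=2\gamma$. So $\{\theta_i\le\mu_i\}$ and $\{\theta_i\ge\mu_i+\gamma\}$ each have probability at least $\nu$. Thus each of the events
$$\{\theta_i\le\mu_i,\ s_i\text{ live}\},\qquad\{\theta_i\ge\mu_i+\gamma\},\qquad\{s_i\ge R/(2N)\}$$
has probability at least $\alpha$. An interval of length $\epsilon\ell$ that contains $s_i$ with probability above $1-\alpha$ would contain optimal investments $s,s',s''$ from these three events, respectively. Then $s\ge s''-\epsilon\ell\ge R/(4N)$ and $s'-s\le\epsilon\ell$, contradicting Claim 3. This proves Claim 4.

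It remains to treat the second alternative of Claim 4. Put $r=4C_1\ell$. By (5), there is an integer $k$, independent of $N$ and $R$, such that the total investment $S$ of any $k$ of these players has $\mathcal Q(S,r)\le1/4$. Form $n=\lfloor N/(16\Lambda k)\rfloor$ disjoint blocks of $k$ such players.

For each block choose $t$ with $\mathbb P(S<t)\le1/4\le\mathbb P(S\le t)$, and call the block *low* when $S\le t$. Then $\mathbb P(S>t+r)\ge1/2$. Independence, Claim 2 and Markov's inequality give
$$\tfrac12\,\mathbb P(\bar s-S+t>R)\le\mathbb P(G>r)\le q/4.$$
Consequently,
$$\mathbb P(S\le t,\ G>0)\le\mathbb P(S\le t)\,\mathbb P(\bar s-S+t>R)\le\tfrac q2\,\mathbb P(S\le t).$$
The number $T$ of low blocks thus satisfies $\mathbb E[T\mid G>0]\le\mathbb ET/2$, and so $\mathbb P(T\le\frac34\mathbb ET\mid G>0)\ge1/3$. Unconditionally, $T$ is a sum of independent indicators with $\mathbb ET\ge n/4$. Chernoff's bound gives
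$$q\le3\,\mathbb P\big(T\le\tfrac34\mathbb ET\big)\le3e^{-\mathbb ET/32}\le3e^{-n/128}.$$
This proves (P1). Finally, $\mathbb EW(G)\le q\max_v(bh(v)-v)$ and $\mathbb EW(\phi(\hat\theta))\ge\max_v(ah(v)-v)>0$. Decreasing $\kappa$ and increasing $N_0$ gives (P2). ∎

The theorem covers the case $ah(G_0)>G_0$. There every type would vote for the levy in equal shares, and by (4) that vote is asymptotically efficient. The failure is therefore caused by the lottery and does not follow from the general obstruction in [10].

## III. Optimal bi-level lottery design

### A. Perturbed payoff model

Following Kim and Zhu [6], the planner also announces perturbations $c_i>0$ with sum $\bar c$. The payoff becomes
$$U_i=\begin{cases}\dfrac{s_i-c_i}{\bar s-\bar c}R+\dfrac{\theta_i}Nh(G)-s_i,&\bar s\ge R,\\[4pt]0,&\text{otherwise.}\end{cases}\tag{7}$$
A negative share is a fine. At the pole $\bar s=\bar c$ the reward is shared equally, a convention that plays no role below. The aggregate payoff is still $W(G)$. Except in Theorem IV.2 and Section VI, we take $c_i=\bar c/N$.

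### B. Low-level decision making - Regular equilibrium

Payoff (7) may jump at $\bar s=R$ and may be unbounded near $\bar s=\bar c$. We study equilibria that avoid both places. All deviations in $[0,\infty)$ remain allowed.

**Definition III.1.** For $\eta>0$, an equilibrium of (7) is *$\eta$-regular* if, almost surely, $s_i\ge c_i$ for all $i$ and $\bar s\ge\max\{R,\bar c\}+\eta$.

### C. High-level decision making - Social optimum

The planner minimizes the loss at the regular equilibrium over designs in the open set
$$\mathcal D=\big\{(R,\bar c)\in(0,\infty)^2:\ (1-a)h'(\bar c)<\min\{1,\,2\bar c/R\}\big\}.$$
The two inequalities ensure that the lowest type pays no fine and that the lowest type profile does not cancel the lottery. Theorem V.2 will compare the resulting design with all designs and all equilibria.

## IV. Analysis of low-level Bayesian Nash equilibrium

Write $\lambda=h'(\bar c)$ and $u=\lambda-1+\lambda^2\sigma^2/4$. The symbol $O_2(x)$ denotes a random variable whose $L^2$ norm is $O(x)$.

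**Theorem IV.1.** Suppose Assumptions II.1 and II.2 hold, and let $\mathcal K\subset\mathcal D$ be compact. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and all sufficiently large $N$, the following hold uniformly over $(R,\bar c)\in\mathcal K$.

- **(P3)** Up to null sets there is exactly one $\eta$-regular equilibrium, and it is pure.
- **(P4)** Its investments are, uniformly in players and types,
$$s_i=c_i+\frac RN\Big(1-\lambda+\lambda\frac{\theta_i+\mu_i}2+O(N^{-1/2})\Big).$$
- **(P5)** Its public good is
$$G=\bar c+\frac{R\lambda}2(\hat\theta-1)+\frac{Ru}N+O_2(N^{-3/2}).$$

The proof uses Rosen's monotonicity method [17] in the variational form that Ui [18] developed for Bayesian games.

*Proof.* Put $y_i=N(s_i-c_i)/R$ and $\hat y=\frac1N\sum_iy_i$. Where $\bar s>\max\{R,\bar c\}$, we have $\bar s-\bar c=R\hat y$, $G=\bar c+R(\hat y-1)$, and $\partial U_i/\partial y_i=RF_i/N^2$, with
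$$F_i(y)=N\Big(\frac1{\hat y}-1\Big)-\frac{y_i}{\hat y^2}+\theta_ih'(G).\tag{8}$$
For a pure profile put $\Psi_i(y)=\mathbb E[F_i(y)\mid\theta_i]$. Define the convex set
$$\Omega(\eta,M)=\{y\in[0,M]^N:\ R\hat y\ge\eta,\ \bar c+R(\hat y-1)\ge\eta\}$$
and the quadratic form $Q(d)=(\sum_id_i)^2+\sum_id_i^2$.

**Claim 5.** *Fix $\eta,M>0$. For large $N$, all types, and $y,y'\in\Omega(\eta,M)$,*
$$\sum_i(y_i-y_i')\big(F_i(y)-F_i(y')\big)\le-\frac{Q(y-y')}{2M^2}.\tag{9}$$
*On this set, $\partial F_i/\partial y_j=O(1)$ and $\partial F_i/\partial y_i\le-1/M^2$.*

Differentiation gives
$$\frac{\partial F_i}{\partial y_j}=-\frac{1+\mathbf 1_{i=j}}{\hat y^2}+\frac{e_i}N,\qquad e_i=\frac{2y_i}{\hat y^3}+R\theta_ih''(G)=O(1).\tag{10}$$
The quadratic form of this matrix at $d$ is $-Q(d)/\hat y^2+N^{-1}(\sum_ie_id_i)(\sum_jd_j)$. By Cauchy–Schwarz, the last term is $O(N^{-1/2})Q(d)$. Since $\hat y\le M$, integration along the segment from $y'$ to $y$ proves (9). The other assertions follow directly from (10).

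Now consider the candidate profile
$$z_i=1-\lambda+\lambda\frac{\theta_i+\mu_i}2+\frac uN,\qquad \hat z=1+\Delta,\qquad\Delta=\frac\lambda2(\hat\theta-1)+\frac uN.$$
Up to $O(1/N)$, we have $z_i\ge1-\lambda(1-a)$, $\hat z\ge1/2$, and $\bar c+R\Delta\ge\bar c-R\lambda(1-a)/2$. These lower bounds are uniformly positive on $\mathcal K$. Hence there are $\delta,\eta_0,M>0$ such that, for large $N$ and all types,
$$\{y:\ \max_i|y_i-z_i|\le\delta\}\subset\Omega(2\eta_0,M).\tag{11}$$

**Claim 6.** *$\Psi_i(z)=O(1/N)$, uniformly in $i$ and $\theta_i$.*

Independence and boundedness give
$$\mathbb E[\Delta\mid\theta_i]=\frac{\lambda(\theta_i-\mu_i)/2+u}N,\qquad \mathbb E[\Delta^2\mid\theta_i]=\frac{\lambda^2\sigma^2}{4N}+O(N^{-2}).$$
The third and fourth conditional moments are $O(N^{-2})$. In the first term of (8), use $1/\hat z-1=-\Delta+\Delta^2-\Delta^3+\Delta^4/\hat z$. In the other two terms, expand to first order with remainder $O(\Delta^2)$. This gives
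$$\Psi_i(z)=-\frac{\lambda(\theta_i-\mu_i)}2-u+\frac{\lambda^2\sigma^2}4-\Big(1-\lambda+\lambda\frac{\theta_i+\mu_i}2\Big)+\lambda\theta_i+O(1/N).$$
The explicit terms cancel by the definition of $u$, proving the claim.

*Existence, (P4) and (P5).* Give square integrable pure profiles the inner product $\langle y,y'\rangle=\mathbb E\sum_iy_iy_i'$. Let $\mathcal B$ be the closed convex set of profiles with $|y_i-z_i|\le\delta$ almost surely for all $i$. By Claim 5 and (11), $-\Psi$ is Lipschitz and strongly monotone on $\mathcal B$. For small $\tau>0$, the map that sends $y$ to the projection of $y+\tau\Psi(y)$ onto $\mathcal B$ is therefore a contraction. Its fixed point $y$ satisfies
$$\langle\Psi(y),y'-y\rangle\le0\qquad\text{for all }y'\in\mathcal B.\tag{12}$$
Let $d=y-z$. By (9), (12) with $y'=z$, and Claim 6,
$$\frac{\mathbb EQ(d)}{2M^2}\le\langle\Psi(z)-\Psi(y),d\rangle\le\langle\Psi(z),d\rangle\le O(N^{-1/2})\sqrt{\mathbb EQ(d)}.$$
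Thus $\mathbb EQ(d)=O(1/N)$. Since $G=\bar c+R\Delta+\frac RN\sum_id_i$, this gives (P5).

The function $F_i$ depends on $y_{-i}$ only through its sum, with a bounded derivative. Also $\sum_{j\ne i}d_j$ is independent of $\theta_i$ and is $O_2(N^{-1/2})$. So $\mathbb E[F_i(z_i,y_{-i})\mid\theta_i]=O(N^{-1/2})$. Replacing $y_i$ by $z_i$ on an arbitrary measurable set of types in (12) shows that $\Psi_i(y)d_i\ge0$ almost surely. By Claim 5,
$$0\le\Psi_i(y)d_i\le O(N^{-1/2})|d_i|-d_i^2/M^2.$$
Hence $|d_i|=O(N^{-1/2})$, which is (P4). For large $N$ the constraints of $\mathcal B$ are slack, and (12) gives $\Psi(y)=0$.

Each investment is $O(1/N)$. By (11), after any unilateral deviation we still have $\bar s\ge\max\{R,\bar c\}+\eta_0$. The share of player $i$ is $1-Y/(y_i+Y)$, where $Y=\sum_{j\ne i}y_j\ge0$. Its payoff is therefore concave on its entire action set, and $\Psi(y)=0$ makes $y$ an equilibrium. It is $\eta$-regular by (11).

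*Uniqueness.* Take any $\eta$-regular equilibrium, and let $\underline y_i\ge0$ be the essential infimum of $y_i$. By independence, essential infima add. Since $c_i>0$, there is an open half-line containing $[\underline y_i,\infty)$ on which every choice of $y_i$ is feasible and keeps $\bar s$ away from cancellation and from the pole. The expected payoff is differentiable and strictly concave there. So the equilibrium is pure and $\Psi(y)=0$.

We next bound $y_i$. For $w\ge\underline y_i$ let $f(w)=\mathbb E[Y/(w+Y)^2]$. Since $F_i=N^2Y/(y_i+Y)^2-N+\theta_ih'(G)$, the first order condition gives $N-\Lambda\le N^2f(y_i)\le N$. For $N\ge2\Lambda$ it follows that $f>0$ and
$$N\le1/f(y_i)\le N+2\Lambda.$$
Cauchy–Schwarz gives
$$f(w)^2\le\mathbb E\frac Y{(w+Y)^3}\;\mathbb E\frac Y{w+Y}\le-\frac{f'(w)}2.$$
Thus $(1/f)'\ge2$, and so $y_i\le\underline y_i+\Lambda$ almost surely.

Averaging $\mathbb EF_i=0$ over the players gives $(N-1)\mathbb E[1/\hat y]\in[N-\Lambda,N]$. Hence $\mathbb E[1/\hat y^2]\ge1/4$ and $N\,\mathbb E[1/\hat y-1]\le2$. Now $\mathbb EF_i=0$ yields
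$$\underline y_i/4\le\mathbb E[y_i/\hat y^2]\le2+\Lambda.$$
Every $\eta$-regular equilibrium therefore takes values in $\Omega(\eta,8+5\Lambda)$. For two of them, the left side of (9) has expectation zero, so they coincide almost surely. ∎

(P5) separates the planner's two instruments. The perturbation sets the mean of the public good, and the reward sets its response to private information. At $\bar c=G_0$ the response is $R/2$, whereas the efficient response in (2) is $1/A$. They agree at
$$R^*=2/A.$$
Equivalently, a player's net payment has curvature close to $2/R$, and $R^*$ matches it to the curvature of the other players' benefit. The lottery then imitates the expected externality payment of [9].

The same reward appears without letting $N$ grow.

**Theorem IV.2.** Suppose Assumption II.1 holds. Fix $N$ and numbers $\mu_i\in(a,b)$ with average one. Let $\theta_i=\mu_i+\varepsilon\xi_i$, where the $\xi_i$ are independent, bounded and centered. Put $p_i=\mu_i/N$ and $c_i=p_iG_0$, and fix $R$ such that
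$$p_i(R+G_0)<\min\{R,G_0\}\qquad\text{for all }i.\tag{13}$$
For small $\varepsilon$, game (7) has a regular equilibrium with
$$\mathcal L=\frac{\varepsilon^2}{2AN^2}\sum_i(1-\rho_i)^2\operatorname{Var}\xi_i+O(\varepsilon^3),\qquad \rho_i=\frac R{(1-p_i)R^*+p_iR}.\tag{14}$$
If $R=R^*$, then $\mathcal L=O(\varepsilon^4)$.

*Proof.* At $\varepsilon=0$, the profile $y_i=\mu_i$ solves $F_i=0$. The map $(y,\varepsilon)\mapsto(\mathbb E[F_i\mid\xi_i])_i$ is $C^2$ near this point on the space of bounded pure profiles $y_i(\xi_i)$ with the supremum norm.

By (10), its derivative in $y$ multiplies the centered part of the $i$th coordinate by $-2(1-p_i+p_iR/R^*)\ne0$. On constant profiles it acts by the matrix with entries $-1-\mathbf 1_{i=j}+p_i(2-RA)$, whose eigenvalues are $-1$ and $1-N-RA$. The derivative is thus invertible. The derivative in $\varepsilon$ is $(\xi_i)_i$. The implicit function theorem gives a solution with
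$$y_i=\mu_i+\frac{\varepsilon\xi_i}{2(1-p_i+p_iR/R^*)}+O(\varepsilon^2).$$
Here $s_i=p_i(R+G_0)+O(\varepsilon)$. By (13), no unilateral deviation reaches cancellation or the pole. Concavity, as in the preceding proof, shows that this profile is a regular equilibrium. Finally,
$$D=\frac\varepsilon{AN}\sum_i(\rho_i-1)\xi_i+O(\varepsilon^2),\qquad J=A+O(\varepsilon).$$
Both conclusions follow from (3), since all $\rho_i$ equal one at $R=R^*$. ∎

## V. Asymptotic solution of the high-level problem

We return to large populations. The following assumption says that $(R^*,G_0)\in\mathcal D$.

**Assumption V.1.** $1-a<AG_0$.

It holds whenever the lowest type is close enough to the mean. It also holds whenever $\phi$ is concave, because then $0<\phi(a)\le G_0-(1-a)/A$. This covers logarithmic and exponential benefits.

**Theorem V.1.** Suppose Assumptions II.1, II.2 and V.1 hold, and evaluate the loss at the equilibrium of Theorem IV.1.

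- **(P6)** If $(R_N,\bar c_N)\to(R,G_0)\in\mathcal D$, then
$$\mathcal L=\Big(\frac A2+o(1)\Big)(\bar c_N-G_0)^2+\frac{\sigma^2}{2AN}\Big[\Big(1-\frac R{R^*}\Big)^2+o(1)\Big].$$
- **(P7)** If designs in a compact subset of $\mathcal D$ have $\mathcal L=o(1/N)$, then they converge to $(R^*,G_0)$.
- **(P8)** The design
$$R=\frac2A,\qquad\bar c=G_0+\frac{\sigma^2}{2N}\Big(B-\frac1A\Big)\tag{15}$$
satisfies $N^2\mathcal L\to AB^2\sigma^4/4$. If $B=0$, it satisfies $\mathcal L=O(N^{-3})$.

*Proof.* By (2) and (P5),
$$D=(\bar c-G_0)+\Big(\frac{R\lambda}2-\frac1A\Big)\frac\zeta{\sqrt N}+\frac{Ru-B\zeta^2/2}N+O_2(N^{-3/2}).\tag{16}$$
By (P4), $G$ is uniformly bounded. Suppose that $\tau_N\to0$ and that $D/\tau_N$ is the sum of a sequence bounded in $L^4$ and a sequence tending to zero in $L^2$. Then $D^2/\tau_N^2$ is uniformly integrable, and (3) gives
$$\mathcal L=\tfrac A2\,\mathbb ED^2+o(\tau_N^2).\tag{17}$$

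(P6) Apply (17) with $\tau_N=|\bar c_N-G_0|+N^{-1/2}$. Use $\lambda\to1$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\sigma^2$ in (16).

(P7) Take a subsequence along which the designs converge to some $(R,\bar c)$. By (16), $\mathbb ED^2\to(\bar c-G_0)^2$. Since $J$ is bounded below, $\bar c=G_0$. Then (P6) forces $R=R^*$.

(P8) Under (15), $\lambda=1+O(1/N)$ and $Ru=\sigma^2/(2A)+O(1/N)$. So (16) becomes
$$ND=\tfrac B2(\sigma^2-\zeta^2)+O_2(N^{-1/2}).$$
Since $\mathbb E(\zeta^2-\sigma^2)^2\to2\sigma^4$, the limit follows from (17) with $\tau_N=1/N$. If $B=0$, then $\mathbb ED^2=O(N^{-3})$, and (3) gives the last assertion. ∎

Compare (P6) with (4), taking $\bar c=G_0$. A very small reward does barely better than the levy, and a reward above $2R^*$ in the design set does worse. Design (15) depends on the type distributions only through their average mean, normalized here to one, and their average variance.

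We now show that more elaborate lotteries cannot improve the coefficient in (P8). However the reward is shared, the aggregate payoff is $W(G)$ with $G=(\bar s-R)_+$. The next theorem uses only this fact. It therefore covers several prizes, biased odds, arbitrary fines, and irregular equilibria of (7).

**Theorem V.2.** Suppose Assumptions II.1 and II.2 hold. For each $N$, take any reward $R_N$ and any strategy profile, whether or not it is an equilibrium, and let $G=(\bar s-R_N)_+$. Then
$$\liminf_{N\to\infty}N^2\mathcal L\ge\frac{AB^2\sigma^4}4.$$

The obstacle is that a sum of individual investments cannot reproduce products of different players' types. This is the orthogonality behind Hoeffding's decomposition [19]. We apply it after passing to a limit, because the loss need not control second moments of the investments.

*Proof.* Pass to a subsequence along which $N^2\mathcal L$ converges to its lower limit $l$. We may assume $l<\infty$. By concavity, and because $|h''|$ is bounded below on compact sets,
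$$W(\phi(\hat\theta))-W(G)\ge c_0\min\{D^2,1\}$$
for a constant $c_0>0$. Hence $ND$ is tight. Since $\phi\ge\phi(a)>0$, we have $G=\bar s-R_N$ with probability tending to one. By (2),
$$ND=V-\tfrac B2\zeta^2+o_{\mathbb P}(1),\qquad V=N(\bar s-R_N-G_0)-\frac1A\sum_i(\theta_i-\mu_i).$$
In particular, $V$ is tight.

Fix an integer $k\ge2$. Divide the players into $k$ groups, each with total type variance $N\sigma^2/k+O(1)$. Collecting terms by group, write $\zeta=\sum_j\zeta_j$ and $V=v+\sum_jV_j$. Here the pairs $(V_j,\zeta_j)$ are independent, each $V_j$ has median zero, and $v$ is deterministic.

Each $V_j$ is tight. Indeed, suppose $\mathbb P(|V|\le r)>1-\epsilon$ with $\epsilon<1/2$. Conditioning on the other groups shows that some interval of length $2r$ contains $V_j$ with probability above $1-\epsilon$. That interval contains the median zero. It follows also that $v$ is bounded.

Along a further subsequence, $v$ converges and the pairs converge jointly in distribution to independent pairs. We keep the same symbols for the limits. By the central limit theorem, $\zeta_j\sim\mathcal N(0,\sigma^2/k)$. The limit of $ND$ is
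$$D_\infty=v+\sum_jX_j-B\sum_{j<j'}\zeta_j\zeta_{j'},\qquad X_j=V_j-\tfrac B2\zeta_j^2.$$
Since $J\to A$ in probability, (3) and Fatou's lemma give $l\ge\frac A2\mathbb ED_\infty^2$. Thus $\sum_jX_j$ is square integrable. By independence and Fubini's theorem, so is each $X_j$.

For $j<j'$, the product $\zeta_j\zeta_{j'}$ is orthogonal to constants, to every $X_m$, and to every other such product. Therefore
$$l\ge\frac A2B^2\binom k2\frac{\sigma^4}{k^2}=\frac{AB^2\sigma^4}4\Big(1-\frac1k\Big).$$
Letting $k\to\infty$ completes the proof. ∎

**Remark V.1.** No fine is paid at a regular equilibrium, but a player who invested nothing would be fined. The perturbed lottery thus needs an enforcement power that the classic lottery does not. By (P4), the expected payoff of type $\theta_i$ under (15) is $(\theta_ih(G_0)-G_0+o(1))/N$. If $ah(G_0)>G_0$, then for large $N$ every type prefers this lottery to having no public good.

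## VI. Case study

In the demand response example of [6], twenty load buses of a 30-bus network have benefits $(100+i)\log(1+G)$, where $i$ is the bus number. The weights add up to $2318$. We treat them as the means of independent private weights and leave out the network constraints. Then
$$h(G)=2318\log(1+G),\qquad G_0=2317,\qquad A=1/2318,\qquad R^*=4636.$$
For any benefit proportional to $\log(1+G)$, the rule reads $R^*=2(G_0+1)$. The function $\phi$ is then affine, so $B=0$ and the large-population loss in (P8) is $O(N^{-3})$.

For the twenty buses and small uncertainty, Theorem IV.2 applies with $p_i=(100+i)/2318\in(0.043,0.057)$. The loss of the levy is given by (14) with every $\rho_i$ replaced by zero. The limit of $\mathcal L/\mathcal L_{\rm levy}$ as $\varepsilon\to0$ is therefore a weighted average of the numbers $(1-\rho_i)^2$. The table evaluates it at four rewards, all of which satisfy (13).

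| Reward | Limit of $\mathcal L/\mathcal L_{\rm levy}$ |
|---|---|
| 500 | about 0.79 |
| 3358 (selected by the network constraints in [6]) | about 0.07 |
| 4636 | 0 |
| 20000 | between 6.9 and 7.8 |

Without uncertainty, all four rewards produce the optimal public good. With it, the smallest reward leaves most of the players' information unused, and the largest makes the public good overreact to it.

## VII. Conclusions

With independent private weights on a common benefit function, the classic lottery fails in large populations at every reward. Under Assumption V.1, the perturbed lottery with reward $2/|h''(G_0)|$ and the perturbation in (15) attains, at its regular equilibrium, the least coefficient of $N^{-2}$ in the loss among all simultaneous fixed-reward lotteries. We have not ruled out additional, irregular equilibria of that lottery, and we have not treated correlated types or side constraints.
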